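# Tight Bounds for a Loading Problem with Few Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loading problem of Moonen and Spieksma (2006), in which $n$ items with at most $K$ different lengths are stacked onto as few pallets of capacity $B$ as possible. Their algorithm rests on the fact that some optimal solution has at most $2^K$ mixed pallets. We determine how far this bound can be lowered. In the worst case over all $B$, the number of pallets that must contain two or more lengths equals an explicit number $M(K)=K^{(1/2+o(1))\log_2 K}$, and the number of mixed pallets is between $M(K)$ and $M(K)+K$. The extremal instances come from the Tower of Hanoi. The upper bound yields an algorithm with running time $n^{K^{(1/2+o(1))\log_2 K}}$. When $B$ is part of the input, the problem is W[1]-hard with parameter $K$, and under the Satisfiability Hypothesis the constant $1/2$ in this running time cannot be decreased.

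*Key words*: pallet loading; permutation graphs; analysis of algorithms; parameterized complexity

## 1. Introduction

We are given $n$ items, each with a length and a width, and an integer $B\le n$. Two items are *comparable* if one is at least as long and at least as wide as the other. A *chain* is a set of pairwise comparable items, and a *pallet* is a chain of at most $B$ items. The *loading problem* asks for a partition of the items into a minimum number of pallets. Equivalently, a permutation graph is to be partitioned into cliques of size at most $B$.

Following Moonen and Spieksma (2006), we write $P(K)$ for the case of at most $K$ different lengths. They call a pallet *pure* if it consists of $B$ items of one length, and *mixed* otherwise. We call a pallet *compound* if it contains at least two lengths. A mixed pallet is thus either compound or a partly filled pallet of one length. All logarithms are to base 2.

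### 1.1. Motivation

Moonen and Spieksma met $P(K)$ at a manufacturer of storage systems, whose orders had between two and nine lengths. They showed that some optimal solution has at most $2^K$ mixed pallets, essentially one for each set of lengths. Their algorithm ENUM enumerates these pallets, with a running time bound of $(2^K)^{B2^K}n^K$.

This raises two questions. First, are exponentially many mixed pallets ever needed? Packing each length separately leaves only $K$ of them, so one might expect a linear or polynomial bound. Second, can the dependence on $K$ be kept out of the exponent of $n$ and $B$, or at least be made polynomial there?

Both answers are governed by the sequence
$$\beta(1)=1,\qquad \beta(d)=\beta(d-1)+\beta(\lfloor d/2\rfloor)\quad(d\ge2),\tag{1}$$
which begins $1,2,3,5,7,10,13,18$. We put
$$M(K)=\sum_{1\le a<b\le K}\beta(b-a).$$
The number $2\beta(d)$ counts the partitions of $2d$ into powers of two. By a theorem of Mahler (1940),
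$$\log\beta(d)=\left(\tfrac12+o(1)\right)\log^2 d.\tag{2}$$
Since $\beta(K-1)\le M(K)\le K^2\beta(K-1)$, we have $M(K)=K^{(1/2+o(1))\log K}$. Table 1 gives some values.

**Table 1. Bounds on the Number of Mixed Pallets**

| $K$ | 2 | 3 | 4 | 5 | 6 | 9 | 15 | 20 |
|---|---|---|---|---|---|---|---|---|
| Lower bound $M(K)$ | 1 | 4 | 10 | 21 | 39 | 167 | 1,282 | 4,522 |
| Upper bound $M(K)+K$ | 3 | 7 | 14 | 26 | 45 | 176 | 1,297 | 4,542 |
| Earlier bound $2^K$ | 4 | 8 | 16 | 32 | 64 | 512 | 32,768 | 1,048,576 |

### 1.2. Related Work

Jansen (2003) shows that the loading problem is NP-hard for every fixed $B\ge6$. For fixed $B$, it is solvable in polynomial time on graphs of bounded clique width (Espelage et al. 2001), and the graphs of $P(K)$ have clique width at most $K+1$ (Moonen and Spieksma 2006). When $B$ is part of the input, the problem is NP-hard on cographs (Bodlaender and Jansen 1995). Neither hardness result bounds the number of lengths. We know of no earlier improvement of the bound $2^K$, and of no lower bound in terms of $K$. An analogous question for bin packing, on the number of different configurations in an optimal solution, has an exponential answer (Jansen et al. 2025).

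We use *walls*, the chain partitions that First-Fit can produce. Bosek et al. (2018) and Milans and Wigal (2018) prove quasi-polynomial bounds on walls in partial orders that exclude certain fixed suborders. We need an exact bound in terms of $K$. Our proof cuts each chain into a lower and an upper part, a device also used by Milans and Wigal.

Our examples use the Tower of Hanoi with moves in one direction only. Leiss (1984) studied the puzzle on directed graphs that can handle only finitely many discs. Azriel and Berend (2006) showed that the maximum number of discs for such a graph on $K$ pegs is $K^{(1/2+o(1))\log K}$. This growth rate for the puzzle is therefore known, and we claim no novelty for the transfer in Lemma 2. The contribution here is its connection with optimal loadings and with their complexity.

The Exponential Time Hypothesis was reported to be false in October 2026 (see Molter 2026), and we do not use it. We use W[1]-hardness and the *Satisfiability Hypothesis* (SH), which goes back to Stearns and Hunt (1990); see also MIT Hardness Group (2026). SH states that, for every $\varepsilon>0$, no deterministic algorithm decides CNF-SAT on inputs of $L$ bits in time $O(2^{L^{1-\varepsilon}})$.

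### 1.3. Outline

We prove the following.

- Every instance of $P(K)$ has an optimal solution with at most $M(K)$ compound pallets and at most $M(K)+K$ mixed pallets (Theorem 1). This gives an algorithm with running time $n^{K^{(1/2+o(1))\log K}}$ (Theorem 2).
- For every $K\ge2$ there is an instance, with large $B$, whose only optimal solution consists of $M(K)$ compound pallets (Theorem 3).
- With $B$ part of the input, $P(K)$ is W[1]-hard with parameter $K$. Under SH it cannot be solved in time $O(n^{K^{c\log K}})$ for any $c<1/2$ (Theorem 5).

Section 2 contains the upper bounds and Section 3 the matching example. Section 4 turns the example into a reduction, and Section 5 concludes.

## 2. An Upper Bound on the Number of Mixed Pallets

In this section we rearrange an optimal solution until its compound pallets give rise to walls, and we bound the size of these walls.

### 2.1. Words and Walls

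Number the lengths $1,\dots,K$ in increasing order, and call the number of an item's length its *letter*. Sort the items by increasing width, breaking ties by increasing length. The instance becomes a word, in which *two items are incomparable if and only if the earlier one has the larger letter*. Conversely, every word is an instance, with positions as widths. From now on, "first", "last", "before" and "after" refer to positions in the word.

**Definition 1.** An item $y$ *fits* a chain $C$ if $C\cup\{y\}$ is a chain. A *wall* is a sequence $C_1,\dots,C_m$ of disjoint nonempty chains such that no item of $C_t$ fits $C_s$ when $s<t$. A wall is *staggered* if the first items of $C_1,\dots,C_m$ occur in this order.

Notice that every subsequence of a wall is a wall.

**Lemma 1.** *Let $a<b$. If every chain of a wall begins with letter $a$ and ends with letter $b$, then the wall has at most $\beta(b-a)$ chains.*

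*Proof.* Shift the letters so that $a=0$ and $b=d$, and use induction on $d$. Let the wall be $C_1,\dots,C_m$, and cut the word at the first item of $C_m$.

Fix $s<m$. The first item of $C_m$ has letter $0$ and does not fit $C_s$, so $C_s$ has a positive letter before the cut. The last item of $C_m$ has letter $d$ and does not fit $C_s$, so $C_s$ has a letter smaller than $d$ after the cut. Let $l_s$ be the last letter of $C_s$ before the cut, and $r_s$ its first letter after the cut. Then
$$1\le l_s\le r_s\le d-1.$$

Consider the chains with $l_s=l$. We claim that their parts before the cut form a wall. Let $C_s$ and $C_t$ be two of them, with $s<t$, and let $y\in C_t$ lie before the cut. Some $z\in C_s$ is incomparable with $y$. The letter of $y$ is at most $l$, and the letters of $C_s$ after the cut are at least $l$. Hence $z$ lies before the cut, which proves the claim. By induction, at most $\beta(l)$ chains have $l_s=l$. Symmetrically, at most $\beta(d-r)$ chains have $r_s=r$.

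Each $s<m$ satisfies $l_s\le\lfloor d/2\rfloor$ or $r_s\ge\lfloor d/2\rfloor+1$. In the latter case $d-r_s\le\lfloor(d-1)/2\rfloor$. Therefore
$$m\le1+\sum_{l=1}^{\lfloor d/2\rfloor}\beta(l)+\sum_{j=1}^{\lfloor(d-1)/2\rfloor}\beta(j)=1+\sum_{i=2}^{d}\beta(\lfloor i/2\rfloor)=\beta(d).$$
For $d=1$ the sums are empty, so the argument includes the base case. □

### 2.2. An Exchange Argument

**Theorem 1.** *Every instance of $P(K)$ has an optimal solution in which, for all $a<b$, at most $\beta(b-a)$ pallets begin with letter $a$ and end with letter $b$, and which has at most $K$ mixed pallets that are not compound. This solution has at most $M(K)$ compound pallets and at most $M(K)+K$ mixed pallets.*

*Proof.* We modify an optimal solution in rounds $a=1,\dots,K-1$. In round $a$, a pallet is *active* if it is compound and begins with letter $a$. The *tail* of a pallet consists of its items with letter larger than $a$.

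Suppose that $P$ and $Q$ are active, that the tail of $P$ starts before the tail of $Q$, and that an item $y$ in the tail of $Q$ fits the tail of $P$. Let $x\in P$ have letter $a$. All items of $P$ with letter $a$ precede both tails. Hence $y$ fits $P$ and $x$ fits $Q$. We interchange $x$ and $y$, which preserves the size of both pallets, and we repeat this as long as possible.

To see that the round ends, consider the pallets that were active at its start. For each position $i$, record the size of the tail that starts at $i$, or $0$ if there is none. An interchange increases the entry at the start of the tail of $P$ and otherwise changes only later entries. The recorded vector thus increases lexicographically, and it has finitely many possible values.

At the end of the round, the tails of the active pallets, ordered by their first items, form a staggered wall. Take the tails that end with letter $b$. For the purpose of counting, insert a new item with letter $a$ directly before the first item of each, and add it to that tail. A new item is incomparable with the first old item of every preceding tail, so we still have a wall. By Lemma 1, there are at most $\beta(b-a)$ such tails.

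Later rounds involve only pallets whose letters all exceed $a$, so they preserve this bound. Finally, we repack the pallets that are not compound so that at most one of each length is partly filled. This does not increase the number of pallets. □

### 2.3. An Algorithm for $P(K)$

**Theorem 2.** *With $\mu=M(K)+K$, problem $P(K)$ can be solved in time $O(n\log n+n\mu^2(KB+1)^\mu)$. In particular, it can be solved in time $n^{K^{(1/2+o(1))\log K}}$.*

*Proof.* Reserve $M(K)$ initially empty pallets and scan the word. Each item is either added to a reserved pallet that has room and that it fits, or set aside. The items set aside are packed by length.

A state records, for each reserved pallet, either that it is empty or its size and last letter. It also records, for each letter, the number of items set aside modulo $B$. A step costs $1$ if it uses an empty reserved pallet or sets an item aside when the corresponding residue is $0$. All other steps cost $0$.

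Every sequence of steps describes a solution whose number of pallets is the total cost. By Theorem 1, some sequence describes an optimal solution. There are at most $(KB+1)^{M(K)}B^K$ states per position, each with at most $\mu$ successors, so dynamic programming gives the first bound. The second follows since we may assume $K,B\le n$. □

## 3. A Matching Example

In this section we construct large walls, and then choose multiplicities that force them to appear in the optimal solution.

### 3.1. Walls from the Tower of Hanoi

Identify the letters with pegs $1,\dots,K$, placed from left to right. Discs $1,\dots,m$, numbered by increasing size, start as a tower on some peg $a$. A *move* takes the top disc of a peg to any peg further to the right that holds no smaller disc. A *play* is a sequence of moves.

**Lemma 2.** *Using any $d+1$ pegs, a tower of at most $\beta(d)$ discs can be transferred from the leftmost to the rightmost of them.*

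*Proof.* It suffices to treat $\beta(d)$ discs. Call the pegs $0,\dots,d$. The case $d=1$ is clear. For $d\ge2$, let $c=\lfloor d/2\rfloor$ and use induction three times. First transfer the $\beta(c)$ smallest discs to peg $c$, using pegs $0,\dots,c$. Next transfer the other $\beta(d-1)$ discs to peg $d$, using all pegs except $c$. Finally transfer the discs on peg $c$ to peg $d$, using pegs $c,\dots,d$. This is possible because $d-c\ge c$. □

**Definition 2.** A play is *regular* if every disc moves and if, after the last move of a disc $s$, all moves of larger discs take place strictly to the left of $s$. The *word of a play* lists its moves in order. A move from peg $i$ to peg $j$ is written as $ij$ if $i>a$, and as $j$ if $i=a$. We denote by $C_s$ the set of items written for disc $s$.

Each $C_s$ is a chain with at most $2K$ items, all with letters larger than $a$. A play that transfers the whole tower to one peg is regular, since the larger discs arrive there first.

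As an example, take $K=3$, $a=1$ and three discs. Disc 1 moves to peg 2, disc 2 to peg 3, disc 1 to peg 3, and disc 3 to peg 2. The word is $2\,3\,2\,3\,2$, and the chains occupy the positions $\{1,3,4\}$, $\{2\}$ and $\{5\}$.

**Lemma 3.** *The chains $C_1,\dots,C_m$ of a regular play form a staggered wall.*

*Proof.* The discs leave peg $a$ in the order $1,\dots,m$, so the first items occur in this order. Let $s<t$, and let $y\in C_t$ have letter $c$. During the move that produces $y$, disc $s$ is on a peg $p>a$. We have $p\ne c$, since $s$ is smaller than $t$.

If $p>c$, the item written when $s$ arrived at $p$ precedes $y$ and is incomparable with it. If $p<c$, regularity implies that $s$ moves again. The item written when it leaves $p$ follows $y$ and is incomparable with it. □

### 3.2. Forcing a Wall

The next construction includes some free items, which are needed only in Section 4.

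Consider a word on the letters $a+1,\dots,K$. Suppose its items are partitioned into a staggered wall $C_1,\dots,C_m$, with $|C_s|\le2K$, and a set $Z$ of *free items*. Assume that all free items come after the first item of $C_m$. Let $d_1,\dots,d_m$ be nonnegative integers, called *demands*, with sum $|Z|$. For $s=0,\dots,m$ put
$$W_s=(|Z|+1)(2K+1)^{m-s},$$
so that
$$|Z|+2K\sum_{t>s}W_t=W_s-1.\tag{3}$$

Choose any $B\ge W_0$. For each $s$, replace every item of $C_s$ by $W_s$ consecutive *copies*. Directly before the first of all these copies, insert $B-W_s|C_s|-d_s$ *base items* with letter $a$. This number is positive by (3). Let $X_s$ consist of these copies and base items, so $|X_s|=B-d_s$. The resulting instance has $mB$ items, of which at most $W_0-1$ are not base items.

**Lemma 4.** *This instance has a solution with $m$ pallets if and only if $Z$ can be partitioned into possibly empty sets $F_1,\dots,F_m$ such that every $C_s\cup F_s$ is a chain and*
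$$\sum_{r\le s}(|F_r|-d_r)\ge0\qquad(s=1,\dots,m).\tag{4}$$
*If $Z=\emptyset$, then $X_1,\dots,X_m$ is the only solution with $m$ pallets.*

*Proof.* Given such sets, put $F_s$ and the copies in $X_s$ on pallet $s$. Then fill pallets $1,2,\dots,m$ in turn with base items, taken in order of position. By (4), pallet $s$ receives base items only from $X_1,\dots,X_s$. These precede its other items, so we obtain $m$ full pallets.

Conversely, consider a solution with $m$ pallets. All of them are full. Let $P_s$ be the pallet containing the first copy in $X_s$. Then $P_s$ contains no base item of $X_t$ for $t>s$, because such an item is later and has a smaller letter. We prove by induction on $s$ that

(i) $P_s$ contains a copy of every item of $C_s$, and

(ii) $P_s$ is disjoint from $X_t$ for all $t>s$.

Assume both statements for all smaller indices. By (ii), $P_s$ differs from $P_1,\dots,P_{s-1}$. The $sB$ items of $P_1\cup\dots\cup P_s$ lie in the set formed by $X_1,\dots,X_s$, the free items, and the copies in $X_{s+1},\dots,X_m$. By (3), this set has at most $sB+W_s-1$ items. So the pallets $P_1,\dots,P_s$ miss fewer than $W_s$ of them, and hence contain a copy of every item of $C_s$. By (ii) for smaller indices, these copies lie in $P_s$. This proves (i). Statement (ii) now follows from the definition of a wall.

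Thus $P_1,\dots,P_m$ are all the pallets. Put $F_s=P_s\cap Z$. By (i), $C_s\cup F_s$ is a chain. By (ii),
$$P_1\cup\dots\cup P_s\subseteq X_1\cup\dots\cup X_s\cup F_1\cup\dots\cup F_s,$$
and comparing sizes gives (4). If $Z=\emptyset$, the inclusion is an equality for every $s$, so $P_s=X_s$. □

### 3.3. The Extremal Instance

**Theorem 3.** *For every $K\ge2$ there is an instance of $P(K)$, with $B=(2K+1)^{M(K)}$, that has a unique optimal solution. This solution consists of $M(K)$ pallets, all compound. For all $a<b$, exactly $\beta(b-a)$ of them begin with letter $a$ and end with letter $b$.*

*Proof.* For each $a<K$, place $m_a=\sum_{b>a}\beta(b-a)$ discs on peg $a$. For $b=K,K-1,\dots,a+1$, transfer the top $\beta(b-a)$ discs to peg $b$, using pegs $a,\dots,b$ (Lemma 2). This play is regular. Apply the construction of Section 3.2 to its word, with $Z=\emptyset$ and the stated $B$.

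By Lemmas 3 and 4, the resulting word $I_a$ has a unique solution with $m_a$ pallets. In it, $\beta(b-a)$ pallets begin with $a$ and end with $b$.

Our instance is the concatenation $I_{K-1}I_{K-2}\cdots I_1$. It has $M(K)B$ items and a solution with $M(K)$ pallets, so every optimal solution consists of full pallets. Fix one. The number of items that are not base items is at most
$$\sum_a\big((2K+1)^{m_a}-1\big)<B.$$
Hence every pallet contains a base item.

A base item of $I_a$ is incomparable with every item of $I_{a'}$ for $a'>a$. Each pallet therefore contains base items of exactly one $I_a$, and we call $a$ its *type*. Since $I_a$ has more than $(m_a-1)B$ base items, at least $m_a$ pallets have type $a$. As $\sum_a m_a=M(K)$, there are exactly $m_a$.

Pallets of type $a$ lie within $I_a\cdots I_1$. Those of type 1 thus partition $I_1$. Those of type 2 must then partition $I_2$, and so on. Uniqueness for each $I_a$ completes the proof. □

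Theorems 1 and 3 show that $M(K)$ is the exact worst-case number of compound pallets. In particular, $2^K$ cannot be replaced by any polynomial in $K$ that is valid for all $B$.

## 4. A Lower Bound on the Running Time

Theorem 3 limits algorithms that enumerate mixed pallets. To obtain a bound for all algorithms, we let the pallets of a large wall carry the variables of a hard problem.

An instance of *2-CSP* has variables with values in $\{1,\dots,N\}$ and $k$ constraints. Each constraint names two variables and lists their allowed pairs of values. The question is whether some assignment satisfies all constraints. We may assume that $k\ge2$ and that every list is nonempty.

### 4.1. Routing the Discs

For $m\ge2$, let $\kappa$ be the least integer with $\beta(\kappa)\ge m$, and let $R=2\kappa\lceil\log m\rceil$. To *release* a disc is to remove it from the top of its peg.

**Lemma 5.** *A tower of $m$ discs can be released in any prescribed order, using $R$ further pegs to its right. Likewise, $m$ discs arriving in any prescribed order can be collected into a tower on a given peg, using $R$ further pegs to its left.*

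*Proof.* We show by induction on $j$ that $2\kappa j$ further pegs suffice for a tower of at most $\min(m,2^j)$ discs. A single disc is released directly.

Otherwise, divide the discs into the first and the second half of the prescribed order. Give each half $\kappa$ private pegs among the first $2\kappa$. By Lemma 2, each half on its own can be transferred to the last of its private pegs.

The two plays share only the starting peg, and each removes its discs from that peg in increasing order. We can therefore merge them. Look at the top disc of the starting peg, continue its play until that disc has moved, and repeat. When the starting peg is empty, finish both plays.

By induction, the remaining $2\kappa(j-1)$ pegs suffice to release the first tower and then the second. The statement on collecting follows by reversing time and the order of the pegs. □

### 4.2. The Reduction

**Theorem 4.** *From a 2-CSP instance with $k$ constraints and $N$ values, one can construct in time $2^{O(k\log k)}N^{O(1)}$ an instance of $P(K)$, where $K$ depends only on $k$ and*
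$$\log K\le(1+o(1))\sqrt{2\log k},\qquad n\le2^{O(k\log k)}N^3,$$
*whose optimal value is $n/B$ if and only if the 2-CSP instance is satisfiable.*

*Proof.* We describe the construction in five steps.

*Step 1: Selectors and wires.* For each constraint $e$, create two *selectors* $e^1$ and $e^2$, of *phase* 1 and 2 respectively. The *options* of both are the allowed pairs of $e$.

For each variable, let $e_1,\dots,e_r$ be the constraints containing it. For each $i$, join $e_i^1$ by one *wire* to $e_i^2$ and by another to $e_{i+1}^2$, with indices modulo $r$. These wires belong to that variable. There are $4k$ wires in total, and each selector has four, which we number $1,\dots,4$.

An option of a selector gives each of its wires the value of the wire's variable. The wires of a variable connect all selectors in which it occurs. Hence the instance is satisfiable if and only if options can be chosen so that every wire gets the same value from both ends.

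*Step 2: Discs and pegs.* We use $m=18k$ discs. In increasing order, they are:

- one disc for each selector, denoted by the name of the selector;
- three consecutive discs $w_1,w_2,w_3$ for each wire $w$;
- two consecutive discs $u^-,u^+$ for each selector $u$.

The pegs begin with $1,\dots,\kappa+1$. Then, once for each phase, come $R$ *release pegs*, fourteen *rails* $\rho_0<\dots<\rho_{13}$, $R$ *collection pegs*, and one *final peg*. Thus $K=\kappa+1+2(2R+15)$.

A selector $u$ has one *attendant* for each rail of its phase. These are $u^-$ for $\rho_0$ and $u^+$ for $\rho_{13}$, and the discs $w_1,w_2,w_3$ of its $j$th wire $w$ for $\rho_{3j-2},\rho_{3j-1},\rho_{3j}$. No disc attends two selectors of the same phase.

*Step 3: The play.* First transfer the tower from peg $1$ to peg $\kappa+1$. Each phase then takes the tower to its final peg, as follows.

Treat the selectors $u$ of the phase one at a time. Release the attendants of $u$ onto their rails. Release $u$ and move it directly to the collection pegs; we call this move the *jump* of $u$. Then move the attendants to the collection pegs. After the last selector, move all remaining discs directly across.

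The orders of release and of arrival are fixed in advance, so Lemma 5 supplies the intermediate moves. The play ends with all discs on peg $K$ and is therefore regular. By Lemma 3, its chains form a staggered wall.

*Step 4: Free items.* Let $A=8N+1$. For each option of a selector $u$, form a *block*
$$\rho_0^{A}\,\rho_1^{v_1}\cdots\rho_{12}^{v_{12}}\,\rho_{13}^{A},$$
where exponents denote repetition and the rails are those of the phase of $u$. If the option gives the $j$th wire the value $x$, set
$$(v_{3j-2},v_{3j-1},v_{3j})=\begin{cases}(x,\;2N-2x,\;x)&\text{in phase 1,}\\(N-x,\;2x,\;N-x)&\text{in phase 2.}\end{cases}$$
The *middle* of the block consists of its items on $\rho_1,\dots,\rho_{12}$. It always has $8N$ items.

Let $T_u$ be the number of options of $u$. The *window* of $u$ is the concatenation of its $T_u$ blocks. Insert it between the two letters written for the jump of $u$. The items of all windows form $Z$, and they come after the first item of $C_m$.

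**Claim 1.** *An item on rail $\rho$ in the window of $u$ fits exactly two chains of the wall: that of $u$, and that of the attendant of $u$ on $\rho$.*

*Proof.* The item fits $C_u$, because the jump passes over all rails of the phase. Any other disc $s$ rests on a peg $p>1$ during the jump. The last letter of $C_s$ before the window is $p$. Its first letter after the window is also $p$, unless $p=K$ and there is none. So the item fits $C_s$ if and only if $p=\rho$. The only disc on $\rho$ at that time is the attendant. □

**Claim 2.** *The longest chains in the window of $u$ have $\lambda_u=(T_u+1)A+8N$ items. There is exactly one for each $t=1,\dots,T_u$. It consists of the letters $\rho_0$ of blocks $1,\dots,t$, the middle of block $t$, and the letters $\rho_{13}$ of blocks $t,\dots,T_u$.*

*Proof.* A chain that avoids all middles has at most $(T_u+1)A$ items. Otherwise, let $t_1\le t_2$ be the first and last blocks whose middles it meets. Its size is at most
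$$t_1A+(t_2-t_1+1)8N+(T_u-t_2+1)A=\lambda_u-(t_2-t_1).$$
The size equals $\lambda_u$ precisely for the stated chains. □

*Step 5: Demands.* For a selector $u$, set
$$d_u=\lambda_u,\qquad d_{u^-}=0,\qquad d_{u^+}=(T_u-1)A.$$
For a wire $w$, let $Q_i$ be the number of free items that fit the chain of $w_i$, and set
$$d_{w_1}=Q_1-N,\qquad d_{w_2}=Q_2-2N,\qquad d_{w_3}=Q_3-N.$$

The three demands associated with a selector sum to $8N$ more than the number of letters $\rho_0,\rho_{13}$ in its window. The demands of a wire sum to $4N$ less than $Q_1+Q_2+Q_3$. With $2k$ selectors and $4k$ wires, the total is $|Z|$.

We show below that, in a satisfiable instance, each demand of a wire disc is the size of a set. If one of them is negative, we may therefore output a fixed no-instance. Otherwise we apply the construction of Section 3.2 with $a=1$ and $B=W_0$. By Lemma 4, it remains to determine when suitable sets $F_s$ exist.

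*Correctness.* Suppose that each selector $u$ takes a longest chain $F_u$ of its window, thereby choosing an option, and that every other free item goes to its attendant. All sets $C_s\cup F_s$ are then chains. Indeed, an attendant receives items of one letter in each phase, and the rails of phase 1 lie to the left of those of phase 2.

If a wire $w$ gets the value $x$ in phase 1 and $y$ in phase 2, then
$$\big(|F_{w_i}|-d_{w_i}\big)_{i=1,2,3}=(y-x,\;2(x-y),\;y-x).\tag{5}$$
Moreover, by Claim 2, $|F_{u^-}|+|F_{u^+}|=(T_u-1)A$ for every selector $u$.

If the 2-CSP instance is satisfiable, choose the options according to a satisfying assignment. Every selector disc and every wire disc then meets its demand exactly. Each pair $u^-,u^+$ meets its total demand, and $d_{u^-}=0$. Hence (4) holds.

Conversely, suppose that sets $F_s$ as in Lemma 4 exist. By Claims 1 and 2, $|F_u|\le\lambda_u=d_u$ for each selector $u$. The selectors are the first $2k$ discs, so (4) with $s=2k$ forces equality for all of them. Each selector thus chooses an option. By Claim 1, all other free items go to their attendants, so (5) applies.

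The three numbers in (5) sum to zero. Consequently the sum in (4) is zero just before each triple $w_1,w_2,w_3$. Inequality (4) at $w_1$ gives $y\ge x$, and at $w_2$ it gives $x\ge y$. Every wire gets the same value from both ends, and the 2-CSP instance is satisfiable.

*Size.* Since $\beta(\kappa-1)<m$, equation (2) gives $\log\kappa\le(1+o(1))\sqrt{2\log m}$. As $K=O(\kappa\log m)$ and $m=18k$, the bound on $K$ follows. Since $T_u\le N^2$, we have $|Z|=O(kN^3)$, and
$$n=m(|Z|+1)(2K+1)^m\le2^{O(k\log k)}N^3.$$
All steps can be carried out in time polynomial in this bound. □

### 4.3. Consequences

We use the following unconditional reduction of Karthik et al. (2024, Theorems 3.1 and 4.1), who build on Marx (2010).

**Proposition 1.** *Given a 2-CSP instance with three values and with $S$ variables and constraints in total, and given an even integer $k\ge6$, one can construct an equivalent instance with at most $3k/2$ constraints and $N=2^{O((1+S/k)\log k)}$ values, in time polynomial in $S$, $k$ and $N$.*

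**Theorem 5.** *Consider the problem of deciding whether an instance of $P(K)$, with $B$ part of the input, has optimal value $n/B$.*

*(a) This problem is W[1]-hard with parameter $K$.*

*(b) Assume SH. For no constants $C>0$ and $0<c<1/2$ does a deterministic algorithm solve it in time*
$$O\big(2^{K^{C\log K}}\,n^{K^{c\log K}}\big).$$

*Proof.* (a) Deciding whether a graph has a clique of size $q$ is W[1]-hard with parameter $q$ (Downey and Fellows 1995). It is a 2-CSP instance with $\binom q2$ constraints whose values are the vertices. Theorem 4 is thus a parameterized reduction.

(b) Suppose that such an algorithm exists, and let $\gamma=1/(2+2C)$. The standard reductions to 3-SAT and then to 3-coloring turn a CNF formula of $L$ bits into a 2-CSP instance with three values and $S=O(L)$. Apply Proposition 1 with an even $k=\Theta(L^\gamma)$, and then apply Theorem 4.

Since $\gamma<1/2$, the construction takes time $2^{O(L^{1-\gamma}\log L)}$, and its output satisfies
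$$\log n=O(L^{1-\gamma}\log L),\qquad K^{\log K}\le k^{2+o(1)}=L^{2\gamma+o(1)}.$$
The logarithm of the algorithm's running time is therefore at most
$$L^{2C\gamma+o(1)}+L^{1-\gamma(1-2c)+o(1)}.$$
Both $2C\gamma$ and $1-\gamma(1-2c)$ are constants smaller than $1$. This contradicts SH. □

**Remark.** For $K=2$, Moonen and Spieksma (2006, Proposition 1) give a simple test for whether the lower bound $\lceil n/B\rceil$ is attained. By part (a), no such test for general $K$ runs in time $f(K)n^{O(1)}$ with $f$ computable, unless FPT = W[1].

## 5. Conclusion

We have shown that the worst-case number of compound pallets in $P(K)$ is exactly $M(K)$. The bound of $2^K$ mixed pallets can thus be lowered to $K^{(1/2+o(1))\log K}$, and no further. The same function gives the exponent of $n$ in an exact algorithm. Under SH, and with $B$ part of the input, its constant $1/2$ is best possible.

Both lower bounds use pallets whose capacity is at least exponential in the size of the wall. They do not predict the behavior of instances with a small capacity, such as $B=12$ in the original application. For fixed $K$ and $B$, Theorem 2 gives linear time after sorting. The worst-case number of mixed pallets as a joint function of $K$ and $B$ remains open.
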